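# A short proof of the error bounds for low rank approximation with error correcting codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ubaru, Mazumdar and Saad proposed sampling a large matrix with randomly signed codewords, and bounded the Frobenius norm error, the spectral norm error and the singular values of the resulting low rank approximation. In this paper, we derive all of these bounds from one comparison between code matrices and Gaussian matrices. The proof has the following features: (i) It needs only four textbook facts, and uses no Johnson–Lindenstrauss theorem, net argument or matrix Chernoff bound. (ii) It gives the stated constants for input matrices of every size. (iii) It shows that, for a fixed failure probability, $O(k/\epsilon)$ samples suffice for target rank $k$ as soon as the dual distance exceeds $4$.

## I. Introduction

Large data matrices are often replaced by low rank approximations before any further computation is done. A standard randomized method multiplies the $m\times n$ input $A$ by a thin $n\times\ell$ random matrix $\Omega$ and projects $A$ onto the range of $A\Omega$ [2], [3]. Ubaru, Mazumdar and Saad [1] took the rows of $\Omega$ from a binary linear code. Their main theorem [1, Theorem 6] gives three error bounds for target rank $k$, accuracy $\epsilon$ and failure probability $\delta$. It asks for length $\ell=O(k\log(k/\epsilon)f(\delta)/\epsilon^2)$, with $f$ unspecified, when the dual distance exceeds $4$. The length drops to $O(k\log(1/\delta)/\epsilon)$ when the dual distance is also at least $k+\log(1/\delta)$.

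The proof in [1], which is the only one we know, combines many earlier results. It uses the Johnson–Lindenstrauss estimates of [4], [5], the net argument of [6], the matrix product and approximation lemmas of [3], [5], the deterministic bounds of [2], [7], and a row sampling lemma based on the matrix Chernoff inequality [8]. Two of these steps need more than the theorem assumes. The row sampling step takes $n\ge10\ell\log\ell$ and adds $2/\ell$ to the failure probability. The net argument needs an exponentially small failure probability for each vector, which dual distance $>4$ does not provide (see Section V).

Code matrices have also been studied in random matrix theory. Dual distance $>4$ implies the Marchenko–Pastur law [9], [10], but this law does not control the extreme eigenvalues. Chan [11] bounds the largest normalized eigenvalue by an arbitrarily small power of the length, and notes that it appears to be bounded in simulations. For other ensembles, Bordenave, Chafaï and García-Zelada [12] controlled the spectral radius through the characteristic polynomial. Mohanty and Rajaraman [13] did so by combining the second moment of this polynomial with Jensen's formula. We use their method, including their suggestion to insert a weight when the matrix is symmetric [13, Remark 2.3].

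### Our Contribution

The characteristic polynomial of a compressed Gram matrix of $\Omega$ has degree at most two in each row of $\Omega$. If the rows are independent and the dual distance exceeds $4$, its second moment is therefore the same as for independent signs, and at most that for a Gaussian matrix. Jensen's formula turns this comparison into a bound on the spectral norm, with no logarithmic loss. A coupling removes the assumption of independent rows, and the three error bounds follow.

*Outline:* Section II collects the notation and the facts we quote. Section III recalls the sampling matrix and the algorithm. Section IV contains the proof. Section V shows which hypotheses on the code cannot be removed.

## II. Preliminaries

### A. Notation and Standard Facts

We write $\|\cdot\|_2$ and $\|\cdot\|_F$ for the spectral and Frobenius norms. Singular values $\sigma_1\ge\sigma_2\ge\cdots$ are padded with zeros as needed. For a random matrix or scalar $X$, let $\|X\|_{L^q}=(\mathbb E\|X\|_2^q)^{1/q}$. The notation $\lesssim$ hides an absolute constant, $x_+=\max(x,0)$, and $\log$ is the natural logarithm. A matrix is *orthonormal* if its columns are.

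We quote the following facts.

* **(F1)** If $F$ is a $1$-Lipschitz function of a standard Gaussian vector, then $\mathbb Ee^{2F}\le e^{2\mathbb EF+2}$ [14, Theorem 5.5].
* **(F2)** If $\Gamma$ is a $j\times s$ standard Gaussian matrix and $\Delta=\max_{i\le j}|\sigma_i(\Gamma)-\sqrt s|$, then $\Pr[\Delta>\sqrt j+t]\le2e^{-t^2/2}$ for $t\ge0$ [15, Theorem II.13]. (For $j>s$, the lower deviation is trivial.)
* **(F3)** For matrices of equal size, $\sum_i(\sigma_i(M)-\sigma_i(M'))^2\le\|M-M'\|_F^2$ [16].
* **(F4)** The mean of $\log|1-\lambda/z|$ over the circle $|z|=\tau$ is $\log\max(1,|\lambda|/\tau)$. This is Jensen's formula for a linear factor.

### B. Error Correcting Codes

Let $\mathcal C$ be a binary linear code of length $\ell$ with $N=2^r$ codewords, written as vectors in $\{\pm1\}^\ell$. If its dual distance exceeds $t$, then the entries of a uniformly random codeword are $t$-wise independent uniform signs [17, Ch. 5]. This remains true when the codeword is multiplied by an independent random sign.

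## III. Subsampled Code Matrix and Algorithm

Let $2\le n\le N$. Draw $n$ codewords one after another, uniformly and without replacement. Multiply each by an independent uniform sign, and let $C$ be the $n\times\ell$ matrix with these rows. The *subsampled code matrix* is
$$\Omega=C/\sqrt\ell .$$
This is the matrix $\sqrt{2^r/\ell}\,DS\Phi$ of [1].

The algorithm computes an orthonormal basis $Q$ for the range of $A\Omega$ and returns, in factored form,
$$\hat A_k=QQ^\top A .$$
As in the proof in [1], this is the matrix to which the error bounds refer.

## IV. Analysis

### A. Setup

The rows of $\Omega$ are unit vectors, so
$$H=\Omega\Omega^\top-I$$
has zero diagonal. We first estimate $H$ on a fixed subspace, and then express the errors in terms of $H$. For an even integer $q\ge2$, put
$$d_q(j)=\begin{cases}j,&q=2,\\ j^{2/q}(j+q),&q\ge4.\end{cases}$$

### B. Code Matrices and Subspace Embedding

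#### 1) Independent rows

The following lemma is the main step.

**Lemma 1 (Gaussian comparison).** *Let $q\ge2$ be even. Let $C$ be an $n\times\ell$ matrix with independent rows, each consisting of $2q$-wise independent uniform signs. Let $M$ be either $U^\top C$ or $U^\top C^\top$, where $U$ is a fixed orthonormal matrix, and let $j\times s$ be the size of $M$. Then, with $d=d_q(j)$,*
$$\|MM^\top-sI\|_{L^q}\lesssim\sqrt{sd}+d.$$

*Proof.* Write $X(C)=MM^\top-sI$. Let $G$ be an $n\times\ell$ standard Gaussian matrix and let $R$ be the matrix of its signs. Replacing $C$ by $G$ turns $M$ into a standard Gaussian matrix $\Gamma$, and we take $\Delta$ as in (F2). Expansion into monomials shows that a polynomial of degree at most $2q$ in each row has the same expectation at $C$ as at $R$.

*The case $q\ge4$.* We match moments, as in [5]. The polynomial $\operatorname{tr}X^q$ has degree at most $2q$, so
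$$\mathbb E\|X(C)\|_2^q\le\mathbb E\operatorname{tr}X(R)^q\le j\,\mathbb E\|X(R)\|_2^q.$$
Also $\mathbb E[X(G)\mid R]=\frac2\pi X(R)$ and $\|X(G)\|_2\le2\sqrt s\,\Delta+\Delta^2$. By (F2), $\|\Delta\|_{L^{2q}}\lesssim\sqrt{j+q}$, and the claim follows from convexity of the norm.

*The case $q=2$.* Let $\tau=30(\sqrt{sj}+j)$, and let $\langle\cdot\rangle$ denote the mean over the circle $|z|=\tau$. Put
$$\chi_z(C)=\det\big(I-X(C)/z\big).$$
By the Cauchy–Binet formula, $\chi_z$ is a linear combination of squared minors of $M$, and each minor of $M$ is a linear combination of minors of $C$. Hence $\chi_z$ has degree at most two in each row of $C$. It follows that
$$\mathbb E|\chi_z(C)|^2=\mathbb E|\chi_z(R)|^2\le\mathbb E|\chi_z(G)|^2.\tag{1}$$
To see the inequality, replace the signs by Gaussians one at a time. As a function of one entry, $\chi_z=a+bx+c(x^2-1)$. Its second absolute moment is $|a|^2+|b|^2$ for a sign, and $|a|^2+|b|^2+2|c|^2$ for a Gaussian.

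We bound the Gaussian side by concentration of a Lipschitz spectral sum, as in [18]. For $\sigma\ge0$, let
$$g_z(\sigma)=\log(w/\tau),\qquad w=\max\{|z+s-\sigma^2|,\ \tau/2\}.$$
Since $\sigma^2\le s+\tau+w\le s+3w$, we have almost everywhere
$$g_z'(\sigma)^2\le\frac{4\sigma^2}{w^2}\le\frac{16s}{\tau^2}+\frac{24}{\tau}\le\frac1j.$$
By (F3) and the Cauchy–Schwarz inequality, $F_z=\sum_{i\le j}g_z(\sigma_i(\Gamma))$ is a $1$-Lipschitz function of $\Gamma$. Moreover $|\chi_z(G)|\le e^{F_z}$. With $h(z)=\mathbb EF_z$, (1) and (F1) give
$$\mathbb E|\chi_z(C)|^2\le e^{2h(z)+2}.\tag{2}$$

If $|\sigma-\sqrt s|\le2\sqrt j$, then $|\sigma^2-s|\le\tau/2$. In this range $w=|z+s-\sigma^2|$ on the whole circle, so $\langle g_z(\sigma)\rangle=0$ by (F4). As $\langle g_z(\sigma)\rangle$ is $j^{-1/2}$-Lipschitz in $\sigma$, (F2) yields
$$\langle h\rangle\le\sqrt j\;\mathbb E(\Delta-2\sqrt j)_+\le2\sqrt j\int_{\sqrt j}^\infty e^{-t^2/2}\,dt\le2.$$

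Finally, summing (F4) over the eigenvalues of $X(C)$ gives $\log(\|X(C)\|_2/\tau)\le\langle\log|\chi_z(C)|\rangle$. By convexity of the exponential,
$$\frac{\|X(C)\|_2^2}{\tau^2}\le e^{2\langle h\rangle}\Big\langle|\chi_z(C)|^2e^{-2h(z)}\Big\rangle.$$
By (2), the right side has expectation at most $e^6$. ∎

#### 2) Subsampled code matrices

We return to the matrix $C$ of Section III. The next lemma is a variant of Hoeffding's comparison between sampling with and without replacement [19].

**Lemma 2 (Coupling).** *One can couple $C$ with a matrix $C'$, whose rows are independent uniform codewords with independent uniform signs, so that $H'=C'C'^\top/\ell-I$ satisfies*
$$\mathbb E[H'\mid C]=\theta H$$
*for a constant $\theta\ge(1-\frac n{2N})^2\ge\frac14$.*

*Proof.* Visit the rows $c_i$ of $C$ in an independent uniformly random order, and let $a_i$ be the number of rows visited before $c_i$. With probability $1-a_i/N$, set $c_i'=c_i$. Otherwise, let $c_i'$ be a uniformly chosen earlier row of $C$ times a fresh uniform sign. Given the past, each codeword, used or unused, is selected with probability $1/N$ and carries a uniform sign. So $C'$ has the required law.

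Given $C$ and the order, the $c_i'$ are independent with means $(1-a_i/N)c_i$. Both $H$ and $H'$ have zero diagonal, so the identity holds with
$$\theta=\mathbb E\Big[\Big(1-\frac{a_1}N\Big)\Big(1-\frac{a_2}N\Big)\Big]=\Big(1-\frac{n-1}{2N}\Big)^2-\frac{n+1}{12N^2}\ge\Big(1-\frac n{2N}\Big)^2.\qquad∎$$

We now obtain the subspace embedding property, together with the estimate needed for the spectral norm error.

**Lemma 3.** *Let $q\ge2$ be even and let the dual distance exceed $2q$. Let $V\in\mathbb R^{n\times j}$ be fixed and orthonormal, with $d=d_q(j)\le\ell$. Then*
$$\|V^\top HV\|_{L^q}\lesssim\sqrt{d/\ell}.\tag{3}$$
*If also $d\le n$, then*
$$\Big\|\Big(\frac\ell n\|(I-VV^\top)HV\|_2^2-\frac{25}9\Big)_+\Big\|_{L^q}\lesssim\sqrt{d/\ell}+\sqrt{d/n}.\tag{4}$$

*Proof.* Lemma 2 and convexity give $\|V^\top HV\|_{L^q}\le4\|V^\top H'V\|_{L^q}$, so (3) follows from Lemma 1.

For (4), suppose first that $N\le25n/9$. The matrix of all codewords has orthogonal columns, by pairwise independence, so $\|\Omega\|_2^2\le N/\ell$. Thus
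$$\|(I-VV^\top)HV\|_2^2\le\|\Omega\Omega^\top V\|_2^2\le\frac{25n}{9\ell}\big(1+\|V^\top HV\|_2\big),$$
and (3) applies.

Now let $N>25n/9$, so that $\theta\ge2/3$. We decouple by a random partition, as in [20]. Let $J$ be a diagonal matrix of independent Bernoulli$(0.9)$ variables, independent of $C'$. Fix $C'$ and a vector $v$. As $H'_{ii}=0$, the entry $(H'Jv)_i$ is independent of $J_{ii}$, and its mean is $0.9(H'v)_i$. Hence $\mathbb E_J\|(I-J)H'Jv\|_2^2\ge0.1\cdot0.81\,\|H'v\|_2^2$. Since $(I-J)J=0$, this gives
$$0.081\,\|H'V\|_2^2\le\ell^{-2}\,\mathbb E_J\|(I-J)C'T\|_2^2,\qquad T=C'^\top JV.$$

We apply Lemma 1 twice.

* Condition on $J$, and choose an orthonormal $U\in\mathbb R^{n\times j}$ whose range contains that of $JV$. Then $\|T\|_2\le\|U^\top C'\|_2$, so $\beta=(\|T\|_2^2/\ell-1)_+$ has $L^q$ norm $\lesssim\sqrt{d/\ell}$.
* Condition also on the rows with $J_{ii}=1$, which fixes $T$ and $\beta$. Choose an orthonormal $W\in\mathbb R^{\ell\times j}$ whose range contains that of $T$. The other $s=\operatorname{tr}(I-J)$ rows are still independent. So $\|(I-J)C'W\|_2^2\le s+n\alpha$, where $\alpha\ge0$ has conditional $L^q$ norm $\lesssim\sqrt{d/n}$.

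Since $s\le n$ and $\mathbb E_Js=0.1n$, we obtain
$$0.081\,\frac\ell n\|H'V\|_2^2\le\mathbb E_J\Big[\Big(\frac sn+\alpha\Big)(1+\beta)\Big]\le0.1+\mathbb E_J\big[\beta+\alpha(1+\beta)\big].$$
Therefore $(\frac\ell n\|H'V\|_2^2-\frac{100}{81})_+$ has $L^q$ norm $\lesssim\sqrt{d/\ell}+\sqrt{d/n}$. This expression is convex in $H'$, so by Lemma 2 the same bound holds with $\theta H$ in place of $H'$. Now (4) follows from $\theta^2\ge\frac49$ and $\frac94\cdot\frac{100}{81}=\frac{25}9$. ∎

### C. Deterministic Error Bounds

Let $v_1,\dots,v_n$ be right singular vectors of $A$, and write $\sigma_i=\sigma_i(A)$. Put
$$V=[v_1,\dots,v_k],\qquad A_k=AVV^\top,\qquad B=A-A_k.$$
The next lemma is a form of the bounds in [2, Theorem 9.1] and [7, Theorem 4.3]. We include its proof.

**Lemma 4.** *Suppose $\|V^\top HV\|_2<1$, and let $E=BHV(I+V^\top HV)^{-1}$. Then, for $\xi\in\{2,F\}$ and every $j\le k$ with $\sigma_j>0$,*
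$$\|A-\hat A_k\|_\xi^2\le\|B\|_\xi^2+\|E\|_\xi^2,\qquad\sigma_j\ge\sigma_j(\hat A_k)\ge\frac{\sigma_j}{\sqrt{1+\|E\|_2^2/\sigma_j^2}}.$$

*Proof.* Let $Z=\Omega\Omega^\top V(I+V^\top HV)^{-1}$. Then $V^\top Z=I$, and $BZ=E$ because $BV=0$. So $AZ=AV+E$, and the columns of this matrix lie in the range of $Q$. Hence
$$A-\hat A_k=(I-QQ^\top)(A-AZV^\top)=(I-QQ^\top)(B-EV^\top).$$
The first bound follows from $(B-EV^\top)(B-EV^\top)^\top=BB^\top+EE^\top$.

Let $\Sigma_1=\operatorname{diag}(\sigma_1,\dots,\sigma_k)$. For $x\in\mathbb R^k$ supported on the first $j$ coordinates, put $y=AZx$. Since $(AV)^\top E=0$ and $y$ lies in the range of $Q$,
$$\|y\|_2^2=\|\Sigma_1x\|_2^2+\|Ex\|_2^2\le\big(1+\|E\|_2^2/\sigma_j^2\big)\|\Sigma_1x\|_2^2,$$
$$\|\hat A_k^\top y\|_2=\|A^\top y\|_2\ge\|V^\top A^\top y\|_2=\|\Sigma_1^2x\|_2\ge\sigma_j\|\Sigma_1x\|_2.$$
These vectors $y$ form a $j$-dimensional space, so the max–min principle gives the lower bound on $\sigma_j(\hat A_k)$. The upper bound holds because $QQ^\top$ is a contraction. ∎

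### D. Error Bounds

**Theorem 5 (Error bounds for code matrices).** *There is an absolute constant $K$ with the following property. Let $A\in\mathbb R^{m\times n}$, $1\le k<n$, $0<\epsilon\le1$ and $0<\delta\le1/2$. Let $\Omega$ be a subsampled code matrix from a code of dimension $r\ge\lceil\log_2n\rceil$ and dual distance $>4$. Suppose that either*

*(i) $\ell\ge Kk/(\epsilon\delta^2)$, or*

*(ii) the dual distance is at least $\lceil k+\log(1/\delta)\rceil$ and $\ell\ge Kk\log(1/\delta)/\epsilon$.*

*Then, with probability at least $1-\delta$, all of the following hold:*
$$\|A-\hat A_k\|_F\le(1+\epsilon)\|A-A_k\|_F,\tag{5}$$
$$\|A-\hat A_k\|_2\le\sqrt{1+\frac{3n}\ell}\;\|A-A_k\|_2,\tag{6}$$
$$\sigma_j\ge\sigma_j(\hat A_k)\ge\frac{\sigma_j}{\sqrt{1+\frac{3n}\ell\big(\frac{\sigma_{k+1}}{\sigma_j}\big)^2}}\qquad(1\le j\le k).\tag{7}$$

In (7), all terms are read as zero when $\sigma_j=0$. Case (i) contains the first assertion of [1, Theorem 6], with $f(\delta)=O(\delta^{-2})$, and saves a factor $\log(k/\epsilon)/\epsilon$. Case (ii) is the second assertion.

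*Proof – Choice of moments.* In case (i), let $p=q=2$. In case (ii), let $p$ and $q$ be the least even integers with
$$p\ge\tfrac14\log(1/\delta),\qquad q\ge\tfrac14\big(k+\log(1/\delta)\big).$$
Then $2\le p\le q$, and the dual distance exceeds $2q$. This is clear if $q=2$, and otherwise $2q\le4(q-2)<k+\log(1/\delta)$.

Let $L=\delta^{-2/q}d_q(k)$, and let $K_0$ be a large absolute constant. If $K$ is large enough in terms of $K_0$, then
$$\ell\ge K_0L,\qquad\ell\ge K_0\,\delta^{-2/p}kp/\epsilon,\qquad\ell\ge K_0\,\delta^{-2/q}d_q(n)\ \text{ if }n<K_0L.\tag{8}$$
Indeed, in case (i) the right sides are at most $K_0k/\delta$, $2K_0k/(\epsilon\delta)$ and $K_0^2k/\delta^2$. In case (ii), we have $\delta^{-2/q}\le\delta^{-2/p}\le e^8$ and $k\le4q$. Also $d_q(j)=O(q)$ whenever $j=O(q)$, because $q^{2/q}\le2$. The right sides are therefore $O(q)$, $O(kp/\epsilon)$ and $O(q)$, with constants depending only on $K_0$. Both $q$ and $kp$ are $O(k\log(1/\delta))$.

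*Proof – Small $n$.* Suppose $n<K_0L$. Apply (3) with the $n\times n$ identity in place of $V$. By (8) and Markov's inequality, $\|H\|_2<1$ with probability at least $1-\delta$. Then $\Omega$ has rank $n$, so $\hat A_k=A$ and all three bounds hold.

*Proof – Large $n$.* Suppose $n\ge K_0L$. For $i\ne j$, apply (3) to $[v_i,v_j]$ with moment $p$. As $d_p(2)\le4p\le\ell$, this gives $\|v_i^\top Hv_j\|_{L^p}\lesssim\sqrt{p/\ell}$. Since
$$\|BHV\|_F^2=\sum_{i>k}\sum_{j\le k}\sigma_i^2\,(v_i^\top Hv_j)^2,$$
the triangle inequality in $L^{p/2}$ gives
$$\big\|\,\|BHV\|_F^2\,\big\|_{L^{p/2}}\lesssim\frac{kp}\ell\|B\|_F^2.\tag{9}$$

A nonnegative variable exceeds $(3/\delta)^{1/t}$ times its $L^t$ norm with probability at most $\delta/3$. Apply this to (3), (4) and (9), and use (8). For $K_0$ large enough, with probability at least $1-\delta$,
$$\|V^\top HV\|_2\le0.01,\qquad\|(I-VV^\top)HV\|_2^2\le\frac{2.9\,n}\ell,\qquad\|BHV\|_F^2\le\epsilon\|B\|_F^2.$$
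Since $B=B(I-VV^\top)$ and $2.9/0.99^2<3$, the matrix $E$ of Lemma 4 then satisfies
$$\|E\|_F^2\le2\epsilon\|B\|_F^2,\qquad\|E\|_2^2\le\frac{3n}\ell\,\sigma_{k+1}^2.$$
Lemma 4 now gives (5), (6) and (7). ∎

The theorem also holds when the codewords are drawn with replacement. In that case, take $C'=C$ and $\theta=1$, and use the decoupling argument of Lemma 3 for every $N$.

## V. Choice of Error Correcting Codes

One example shows what is required of the code. Suppose $\mathcal C$ contains the complement of each of its words. Let $k=1$, $2\le n\le0.3\ell$ and $A=\operatorname{diag}(5,1,\dots,1)$. With probability $(n-1)/(N-1)$, some row $i$ uses the complement of the codeword in row $1$. Then $x^\top\Omega=0$ for one of the vectors $x=e_1\pm e_i$. The vector $y=A^{-1}x$ is orthogonal to the range of $A\Omega$, so
$$\|A-\hat A_k\|_2^2\ge\frac{\|x\|_2^2}{\|y\|_2^2}=\frac2{1.04}>1+\frac{3n}\ell,$$
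and (6) fails.

*Dual distance $>4$ must be kept in case (ii).* The first order Reed–Muller code has $N=2\ell$ and dual distance $4=\lceil1+\log8\rceil$. For $n=\lfloor0.3\ell\rfloor$, the probability above tends to $0.15>1/8$ as $\ell\to\infty$. So the second assertion of [1, Theorem 6] would fail for $k=1$ and $\delta=1/8$ if it were read without this hypothesis. The hypothesis is automatic when $k+\log(1/\delta)>4$.

*A power of $1/\delta$ is necessary in case (i).* The dual of the extended double error correcting BCH code has $N=2\ell^2$ and dual distance $6$. For $n=2$, (6) fails with probability at least $1/(2\ell^2)$, which forces $\ell\ge(2\delta)^{-1/2}$. The same code annihilates the fixed vector $e_1+e_2$ with probability of order $\ell^{-2}$, which is the obstacle to a net argument mentioned in the introduction.

## VI. Conclusion

We derived the error bounds of [1] from a single comparison with Gaussian matrices. For large dual distance, the comparison is made through a trace power. For dual distance $>4$, it is made through the characteristic polynomial, which has degree at most two in each codeword. As a consequence, a large dual distance is needed only to improve the dependence on the failure probability, and $O(k/\epsilon)$ samples suffice without it. We have not tried to find the best power of $1/\delta$ in case (i).
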